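# Resilient Input Partitions for Scalar Systems: A Degree Bound Independent of the Number of States Guarantees Boundedness Exactly When |a| ≤ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system loses control authority when its inputs are partitioned into $m$ classes and an adversary dictates the class to be used at each step. Bucić, Ornik, and Topcu showed that a safe partition exists if the initial state lies in a safe subgraph with $s$ states and minimal degree at least $m\ln(ms)$. We ask whether the dependence on $s$ disappears when the safe set may be enlarged. For scalar systems $x(t+1)=ax(t)+u(t)$ with a prescribed initial state, the answer changes at $|a|=2$. If $|a|\le2$, degree $2m$ suffices to stay in an interval at most three times as long as the one spanned by the subgraph. For every real $a$ with $|a|>2$, every $m\ge2$, and all sufficiently large $s$, we construct systems with at most $s$ states in the subgraph and degree at least $\kappa(a)\,m\ln s/\ln\ln s$ in which no partition keeps the state bounded. For the driftless system on an interval, we show that the degree needed with a small relative margin $\varepsilon$ has order $m\ln(1/\varepsilon)$.

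## I. Introduction

A finite graph is often only a model of the system that a resilient controller has to protect. Three features of the system itself affect what a graph-based guarantee is worth:

(a) *Fine resolution.* The number of vertices may reflect the precision of the model rather than the difficulty of the task.

(b) *Safety margins.* Leaving the nominal safe set may be acceptable, provided that the state does not go far.

(c) *Drift.* The state may move on its own, and small errors may grow.

Bucić, Ornik, and Topcu [1] asked how to partition the inputs of a driftless system into $m$ classes so that it stays safe when an adversary chooses the class at every step. They proved that a safe subgraph with $s$ vertices and minimal degree $m\ln(ms)$, containing the initial state, is enough. They also proposed the study of systems with drift, to which their proof applies unchanged.

In view of (a) and (b), one would like to trade the factor $\ln s$ for a margin. We determine when this is possible for scalar linear systems with drift coefficient $a$ and a prescribed initial state. For $|a|\le2$, tripling the interval spanned by the subgraph reduces the required degree to at most $2m$. Our main result is a construction for every $|a|>2$. It shows that, for $s$ large in terms of $a$ and $m$, the bound of [1] can be improved by at most a factor $O_a(\ln\ln s)$, even if we only ask that the state not tend to infinity. We also find the order of the tradeoff between degree and margin for the scalar driftless model of [1].

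Several lines of research are related to ours. A logarithmic loss is unavoidable in partitioning general graphs into dominating sets [2]. Such examples do not settle our question, because our controller may leave the graph. Bouvier and Ornik [3] treat loss of authority with drift, in continuous time and for a given split of the actuators. The value $2$ is also the threshold for stabilization with one bit per step; see [4] and the references therein. That threshold comes from having only two inputs, whereas our classes may be arbitrarily large. Our positive result uses the covering condition behind expansions with general digit sets [5]. Our construction stores data in the Cantor set of an unstable plant, as in [6], and compares gaps of Cantor sets, as in work on their affine embeddings [7]. We know of no earlier degree bounds for the partition problem with drift.

Section II states the problem, and Section III treats $|a|\le2$. Section IV constructs two digit blocks that can be exchanged only when exactly aligned. Section V uses them to prove the main result. Section VI treats the driftless system on an interval.

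**Notation.** We write $[m]=\{1,\ldots,m\}$. The symbol $|X|$ denotes the cardinality of a finite set or the length of an interval, and $\operatorname{dist}(x,X)$ is the distance from $x$ to $X$. Throughout, $m\ge2$.

## II. Problem Statement

Consider the dynamics
$$x(t+1)=ax(t)+u(t),\qquad u(t)\in\mathcal U,\tag{1}$$
where $a\in\mathbb R$, $x(0)\in\mathbb R$, and a finite set $\mathcal U\subset\mathbb R$ are given. A *design* is a partition of $\mathcal U$ into $m$ classes. At each time the adversary names a class, and the controller then chooses $u(t)$ from it. Both may use the entire history.

*Free partition control problem (FPCP)* [1]: Given $S\subseteq\mathbb R$, is there a design and a control policy under which every run stays in $S$?

*Bounded partition control problem (BPCP):* Is there a design and a control policy under which every run is bounded?

For a finite set $\hat S$ containing $x(0)$, let
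$$\Gamma(x)=\{u\in\mathcal U\mid ax+u\in\hat S\},\qquad \operatorname{mindeg}(G_{\hat S})=\min_{x\in\hat S}|\Gamma(x)|.$$
The latter is the minimal outgoing degree of the graph $G_{\hat S}$ of moves within $\hat S$.

**Proposition 1** ([1, Theorem 2] for $a=1$). *If $\operatorname{mindeg}(G_{\hat S})\ge m\ln(m|\hat S|)$, then the FPCP has a solution for $S=\hat S$.*

*Proof.* Assign inputs to classes independently and uniformly. The probability that some class misses some $\Gamma(x)$ is at most $m|\hat S|(1-1/m)^{\operatorname{mindeg}(G_{\hat S})}<1$. ∎

**Example 1 (Digits as a state).** Let $a=3$ and $\mathcal U=\{0,-1\}$, with no adversary. A bounded run exists exactly when $x(0)=\sum_{i\ge1}b_i3^{-i}$ with $b_i\in\{0,1\}$. The drift shifts the digits to the left, and the input removes the leading one. Slightly perturbed inputs would also edit digits far to the right. We will obtain a large degree from such edits, while arranging that a single wrong edit is fatal. □

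## III. Conditions for a Bounded Design

For $|a|\le2$, the inputs available at the two extreme states of $\hat S$ already yield a design.

**Theorem 1.** *Let $\hat S\ni x(0)$ be finite, with convex hull $I_0$ of length $L$. Suppose that either*

*(i) $|a|\le1$ and $\operatorname{mindeg}(G_{\hat S})\ge m$, or*

*(ii) $1<|a|\le2$ and $\operatorname{mindeg}(G_{\hat S})\ge2m$.*

*Then the FPCP has a solution for some interval $S\supseteq I_0$ of length at most $3L$.*

*Proof.* Write $I_0=[A,B]$. Since the degree is at least $2$, we have $L>0$.

(i) Choose $m$-element subsets of $\Gamma(A)$ and $\Gamma(B)$. Distribute the first bijectively among the classes, and extend this assignment so that the second is also distributed bijectively. Assign all other inputs arbitrarily.

Every point of $S=[A-L/2,B+L/2]$ has the form $x+e$ with $x\in\{A,B\}$ and $|e|\le L/2$. Any $u\in\Gamma(x)$ sends it to $(ax+u)+ae\in S$.

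(ii) Let $c=|a|$. For a compact interval $I$, define
$$P(I)=\max I-\max(aI),\qquad Q(I)=\min I-\min(aI),$$
so that $Q(I)-P(I)=(c-1)|I|$. Suppose that a class contains inputs $u_1<\dots<u_k$ with
$$u_1\le P(I),\qquad u_k\ge Q(I),\qquad u_{j+1}-u_j\le|I|\ \text{ for all }j.\tag{2}$$
Then the intervals $I-u_j$ cover $aI$. Hence this class can send every point of $I$ back into $I$.

Let $P_0=P(I_0)$ and $Q_0=Q(I_0)>P_0$. One of $\Gamma(A),\Gamma(B)$ lies in $[P_0-L,P_0]$, and the other lies in $[Q_0,Q_0+L]$. Take $2m$ inputs from each, and let $P_0-p$ and $Q_0+q$ be medians of the two selections, so that $p,q\ge0$. We can give each class four inputs
$$u_1\le P_0-p\le u_2<u_3\le Q_0+q\le u_4.$$

There is an interval $I=[A-l,B+r]\supseteq I_0$ with $P(I)=P_0-p$ and $Q(I)=Q_0+q$. Indeed, take
$$(l,r)=\frac{(q,\,p)}{c-1}\ \text{ if }a>1,\qquad (l,r)=\frac{(cp+q,\;p+cq)}{c^2-1}\ \text{ if }a<-1.$$
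The differences $u_2-u_1$ and $u_4-u_3$ are at most $L\le|I|$. Also $u_3-u_2\le(c-1)|I|\le|I|$, because $c\le2$. Thus every class satisfies (2), and we are done if $|I|\le3L$.

Otherwise, interpolate linearly between the endpoints of $I_0$ and $I$ to obtain an interval $I'$ of length $3L$. The functions $P$ and $Q$ are linear in the endpoints, so $u_1\le P(I')$ and $u_4\ge Q(I')$. Moreover, $u_4-u_1\le(c+1)L\le3L$. Hence $u_1,u_4$ satisfy (2) for $I'$. ∎

We now show that no such result holds for any $|a|>2$.

## IV. Rigid Digit Blocks

In this section, fix $a>2$ and let $\gamma=1-1/(a-1)\in(0,1)$. Let $K$ be the set of sums $\sum_{i\in\mathbb Z}b_ia^{-i}$, where $b_i\in\{0,1\}$ and $b_i=0$ for all sufficiently negative $i$. We call $b_i$ the *digit with index $i$*. Let $K_0\subset K$ consist of the finite sums.

If two digit sequences first differ at index $i$, their sums differ by at least $\gamma a^{-i}$. Thus digits are unique. The set $K\subset[0,\infty)$ is closed, $K_0$ is dense in it, and $aK=K$. The components of $(0,\infty)\setminus K$, called *gaps*, have the form $p+a^{-i}(1-\gamma,1)$ with $p\in K_0$. One of them is $(1-\gamma,1)$. The separation of digit sequences also gives the following property.

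**(L)** If $z,z+y\in K$ and $|y|<\gamma a^{-i}$, then $z$ and $z+y$ have the same digits at indices at most $i$. Consequently, $z-p+y\in K$ whenever $p$ is a sum of some terms of $z$ with indices at most $i$.

Call a pair of numbers *admissible* if, in some order, it is
$$(1,-1),\qquad (a^h-1,\,1)\ \text{with }h\in\mathbb Z\setminus\{0\},\qquad\text{or}\qquad(a^h+1,\,-1)\ \text{with }h\in\mathbb Z.$$

**Proposition 2.** *There is a finite set $F\subset K_0$ containing $0$ with the following property. For every admissible pair $(\lambda,\mu)$ and every $z\in\mathbb R$, there are arbitrarily large integers $k$ such that $z+\nu fa^{-k}\notin K$ for some $f\in F$ and $\nu\in\{\lambda,\mu\}$.*

*Proof.* Choose $\ell\ge1$ with $\gamma/a+a^{-\ell}<\gamma$. Let $F_1$ consist of the sums $\sum_{i=1}^{\ell}b_ia^{-i}$ with $b_i\in\{0,1\}$. It contains $0$ and $1/a$, and its consecutive elements differ by at most $\gamma/a+a^{-\ell}<\gamma$.

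We next find a finite $F_2\subset K_0$ such that, for every $h\ne0$, some $f\in F_2$ satisfies $(a^h-1)f\notin K$. For $h<0$, take $f=1$. The same choice works for large $h$, since $1-a^{-h}$ then lies in the gap $(1-\gamma,1)$.

Finitely many $h\ge1$ remain. For each of them, $\theta=a^h-1$ lies strictly between $a^{h-1}$ and $a^h$. If $\theta K_0\subseteq K$, then $\theta K\subseteq K$, so $\theta^{-1}(1-\gamma,1)$ lies in a gap $p+a^{-i}(1-\gamma,1)$. The ratio of the endpoints of this gap is at most $1/(1-\gamma)$, with equality only if $p=0$. Hence $p=0$ and $\theta=a^i$, a contradiction. So $F_2$ exists.

Let $F=F_1\cup F_2\cup\{1\}$. If $z\notin K$, take $f=0$. If $z\in K_0$, then by (L), for large $k$ the relation $z+\nu fa^{-k}\in K$ implies $\nu f\in K$. We may therefore take $\nu=-1$ and $f=1$, or $\nu=a^h-1$ and a suitable $f\in F_2$.

Now let $z\in K\setminus K_0$. If $z+\sigma a^{-k}F_1\subseteq K$ for a sign $\sigma$, then (L), applied to consecutive elements of $F_1$, shows that $z$ and $z+\sigma a^{-k-1}$ agree at all indices at most $k$. The sum of the later terms lies in $[0,a^{-k}/(a-1)]$ for both numbers.

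- For $\sigma=1$, this is impossible if digit $k+1$ of $z$ is $1$, because $2/a>1/(a-1)$. There are arbitrarily large such $k$, which settles all pairs containing $1$.
- For $\sigma=-1$, it is impossible if digit $k+1$ of $z$ is $0$, because the later terms of $z$ then sum to less than $a^{-k-1}$. This settles the pair $(a^h+1,-1)$ unless the digits of $z$ are eventually all $1$.

In the last case, (L) gives $z+y\notin K$ for all small $y>0$, and we take $\nu=a^h+1$ and $f=1$. ∎

**Proposition 3.** *There are $\alpha,\beta\in K_0$ and $\eta>0$ such that, with $\Delta=\beta-\alpha$,*
$$\operatorname{dist}(a^hv+\sigma\Delta,K)\ge\eta\tag{3}$$
*for all $v\in\{0,\alpha,\beta\}$, $h\in\mathbb Z$, and $\sigma=\pm1$, except when $h=0$ and $(v,\sigma)\in\{(\alpha,1),(\beta,-1)\}$.*

*Proof.* Start with $\alpha=\beta=0$. An *extension* adds a term $fa^{-k}$, with $f\in F$, to $\alpha$ or to $\beta$, where $k$ is so large that the new nonzero digits come after all the old ones. By Proposition 2, one extension can achieve any single requirement $\lambda\alpha+\mu\beta+y\notin K$ with $(\lambda,\mu)$ admissible and $y$ fixed. Since $k$ can be arbitrarily large, it can also preserve finitely many open conditions already achieved.

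*Step 1.* Arrange that $\Delta,-\Delta\notin K$. Choose a compact interval $\Pi$ with $\Delta$ in its interior such that $\Pi$ and $-\Pi$ miss $K$. We want
$$(a^jf+\sigma\Pi)\cap K=\emptyset\qquad\text{for all }f\in F,\ j\in\mathbb Z,\ \sigma=\pm1.\tag{4}$$
This holds for all sufficiently negative $j$ by compactness. It holds for all sufficiently positive $j$ by (L), with $p=z=a^jf$.

For the finitely many other $j$, arrange by extensions that $a^jf\pm\Delta\notin K$ for all $f\in F$, keeping $\Delta$ in the interior of $\Pi$. Let $\alpha_1,\beta_1,\Delta_1$ be the resulting values. Shrink $\Pi$ to an interval $[\Delta_1-3\rho,\Delta_1+3\rho]$, with $\rho>0$, for which (4) holds.

*Step 2.* Choose an integer $g\ge1$ with $a^{-g}\le\rho$ and $\gamma a^g>\max_{y\in\Pi}|y|$. From now on, require each extension to leave at least $2g$ zeros between the old and new nonzero digits, and to preserve
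$$|\Delta-\Delta_1|<\rho,\qquad\alpha<\alpha_1+1,\qquad\beta<\beta_1+1.$$
We claim that there is $H\ge0$, independent of these later extensions, such that the distance in (3) is at least $\rho$ whenever $|h|>H$ or $v=0$.

If $v=0$ or $h$ is sufficiently negative, then $0\le a^hv\le\rho$, and the claim follows from (4) with $f=0$.

If $h$ is sufficiently positive, all nonzero digits of $a^h\alpha_1$ and $a^h\beta_1$ have indices at most $-g$. By the spacing of the later extensions, we can then split the digits of $a^hv$ as
$$a^hv=p+a^jf+r.$$
Here $p$ uses only indices at most $-g$, the term $a^jf$ comes from a single extension or is zero, and $r$ uses only indices greater than $g$. In particular, $0\le r\le\rho$. If $a^hv+\sigma\Delta+y\in K$ with $|y|\le\rho$, then (L) gives $a^jf+(r+\sigma\Delta+y)\in K$. The expression in parentheses lies in $\sigma\Pi$, contradicting (4).

*Step 3.* Finitely many cases remain, with $|h|\le H$ and $v\in\{\alpha,\beta\}$. The corresponding numbers $a^hv+\sigma\Delta$ are
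$$(a^h-1)\alpha+\beta,\quad(a^h-1)\beta+\alpha\quad(h\ne0),\qquad(a^h+1)\alpha-\beta,\quad(a^h+1)\beta-\alpha.$$
Their coefficient pairs are admissible, so further extensions move all of them outside $K$. Let $\eta$ be the minimum of $\rho$ and their distances to $K$. ∎

Note that (3) forces $0,\alpha,\beta$ to be distinct. After multiplying $\alpha,\beta,\eta$ by a power of $a$, we may assume that the nonzero digits of $\alpha$ and $\beta$ have indices in $\{2,\ldots,n_0\}$ for some $n_0$. Then $|\Delta|<1$, and we may also assume $\eta\le1$. Fix an odd integer $R>n_0$ with
$$\gamma a^{R/2-n_0}>2,\qquad a^{-R/2}\le\eta/2.$$

A *configuration* is a number
$$z=\sum_{p\in\{R,2R,\ldots\}}v_pa^{-p}\in K,\qquad v_p\in\{0,\alpha,\beta\}.$$
We call each such $p$ a *block*. It is *dead* if $v_p=0$ and *live* otherwise. An *edit* $(k,\sigma)$, at an integer position $k\ge1$, adds $\sigma\Delta a^{-k}$. It is *legal* for $z$ if $k$ is a block and $(v_k,\sigma)\in\{(\alpha,1),(\beta,-1)\}$. Thus a legal edit switches one live block between $\alpha$ and $\beta$.

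**Proposition 4.** *If $(k,\sigma)$ is illegal for a configuration $z$, then $\operatorname{dist}(z+\sigma\Delta a^{-k},K)\ge\frac\eta2a^{-k}$.*

*Proof.* Let $p$ be the multiple of $R$ nearest to $k$, and set $v_0=0$. Write $a^kz=z'+a^{k-p}v_p+r$, where $z'$ comes from the earlier blocks and $r$ from the later ones. The nonzero digits of $z'$ have indices at most $n_0-R/2$, and $0\le r\le a^{-R/2}\le\eta/2$.

If $a^kz+\sigma\Delta+y\in K$ with $|y|<\eta/2$, then (L) gives $a^{k-p}v_p+\sigma\Delta+r+y\in K$. This contradicts (3). ∎

## V. Systems with No Bounded Design

**Theorem 2.** *For every real $a$ with $|a|>2$ there is $\kappa(a)>0$ with the following property. For every $m\ge2$ and every $s\ge s_0(a,m)$, there are a finite input set $\mathcal U$, an initial state $x(0)$, and a set $\hat S\ni x(0)$ with*
$$|\hat S|\le s,\qquad\operatorname{mindeg}(G_{\hat S})\ge\kappa(a)\,m\,\frac{\ln s}{\ln\ln s},$$
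*such that, for every design, the adversary can force $|x(t)|\to\infty$. If $a$ is an integer, all inputs and states can be taken to be integers.*

The digits of the initial state will encode a sequence of tests. Each test leaves many legal edits available, but for every design some test leaves one class with none. Once an illegal edit has been made, the adversary prevents its repair. We assume $a>2$ until Section V-D.

### A. Construction

Let $q$ be a large multiple of $8m$, and let $N=3qR$. Let $D$ be the least positive integer with $Na^{-D}<\eta/2$. Let $M$ be the least even integer with $M>2D$ and $M\equiv1\pmod R$. Since $R$ is odd, $M\le2D+2R=O_a(\ln q)$. Put $W=qRM$.

*Inputs.* We call the elements of $[N]$ *stations*, and define a family $\mathcal J$ of $w$-element sets of stations.

- If $m<48$, let $w=1$, and let $\mathcal J$ consist of all singletons.
- If $m\ge48$, let $w=2$. Split each residue class modulo $R$ in $[N]$ into $3q/m$ cliques of size $m$, and let $\mathcal J$ consist of all pairs within a clique.

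In both cases, each station belongs to at most $m-1$ members of $\mathcal J$. The inputs are
$$u_{b,J}=-b+a\Delta\sum_{j\in J}(-1)^ja^{-jM},\qquad b\in\{0,1\},\ J\in\mathcal J.$$
The second term has absolute value at most $\delta=2a^{1-M}$, and we take $q$ large enough that $\delta<\gamma/4$. The inputs are distinct, since in the difference of two of them the first nonzero term dominates the rest.

If $u(t)=u_{b_t,J_t}$, then (1) gives
$$a^{-t}x(t)+\sum_{\tau<t}b_\tau a^{-\tau-1}=x(0)+\sum_{\tau<t}\sum_{j\in J_\tau}(-1)^j\Delta a^{-\tau-jM}.\tag{5}$$
Accordingly, we say that at time $t$ station $j$ *points at* position $t+jM$, and that the input makes the edits $(t+jM,(-1)^j)$ for $j\in J_t$.

*Tracks and groups.* A *track* is the set of blocks in one residue class modulo $M$. Cut the positive integers into *segments* $(0,W],(W,2W],\ldots$. A *group* is the intersection of a track with a segment. Since $R$ and $M$ are coprime, every group has $q$ blocks.

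Time $t$ *visits* the track congruent to $t$. The blocks pointed at are exactly the blocks of this track in $(t,t+3W]$. The stations pointing at them form one residue class modulo $R$.

Call a live block $p$ *even* if either $v_p=\alpha$ and $\lfloor p/M\rfloor$ is even, or $v_p=\beta$ and $\lfloor p/M\rfloor$ is odd. Call it *odd* otherwise. A station pointing at $p$ at time $t$ has number $\lfloor p/M\rfloor-\lfloor t/M\rfloor$. Its edit is therefore legal exactly when the parity of the block equals that of $\lfloor t/M\rfloor$. We then call the block *ready*. A legal edit reverses the parity of the block.

*Initial state.* Let $V=\{R,2R,\ldots,3qR\}$. List its subsets of size at most $3q/2$ as $E_0,\ldots,E_{T-1}$, where $T\le2^{3q}$. The *test times* are $t_e=4eW$, for $0\le e<T$.

Let $x(0)$ be a configuration whose dead blocks are exactly $t_e+jM$, for $0\le e<T$ and $j\in E_e$. Choose the live values so that, in each group, the numbers of even and odd blocks differ by at most one. Beyond position $4TW$, choose them periodically with period $W$. This is possible because $W/M$ is even.

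Call a group *rich* if it has at least $q/4$ live blocks. The dead blocks of test $e$ lie in three consecutive groups of one track. There are at most $3q/2$ of them, so at most one of these groups is not rich. Different tests are separated by an entirely live segment. Hence, of any two consecutive groups of a track, at least one is rich.

### B. Minimal Degree

**Proposition 5.** *There is a set $\hat S\ni x(0)$ with $\operatorname{mindeg}(G_{\hat S})\ge mq/768$ and $\ln|\hat S|\le Cq\ln q$, where $C$ depends only on $a$.*

*Proof.* At time $t$, the *active* group is the first rich group of the visited track whose segment lies in $(t,\infty)$. The first two segments in $(t,\infty)$ lie in $(t,t+3W]$, so every block of the active group is pointed at.

Call a run *regular* if, at each time $t$,

- all stations in $J_t$ point at ready blocks of the active group, and
- $b_t$ is digit $t+1$ of the current configuration $z_t$, obtained from $x(0)$ by the edits made so far.

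Let $\hat S$ be the set of states reached by finite regular runs.

A group is active during consecutive visits to its track, and it is unedited before the first of these. It thus begins with at least $q/8$ blocks of each parity. At successive visits, $w$ blocks change parity in alternating directions. The two counts return to their initial values after every second visit, and at the intermediate visits the ready count exceeds its initial value by $w$. So the active group always has $X\ge q/8$ ready blocks.

If $w=1$, this gives at least $q/8\ge mq/768$ regular choices of input. If $w=2$, the corresponding $X$ stations lie in $3q/m$ cliques. By convexity, they contain at least
$$\frac X2\Big(\frac{Xm}{3q}-1\Big)\ge\frac q{16}\Big(\frac m{24}-1\Big)\ge\frac{mq}{768}$$
members of $\mathcal J$. This proves the degree bound.

Edits made at time $t$ or later do not change digit $t+1$. Hence (5) shows that, in a regular run, $x(t)$ is $a^t$ times the part of $z_t$ with indices greater than $t$. This state is determined by $t$ and the values of the blocks in $(t-R,t+3W]$, of which there are at most $3qM+1$. For $t\ge(4T+1)W$, periodicity lets us replace $t$ by its residue modulo $W$. Thus
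$$|\hat S|\le(4T+2)\,W\,2^{3qM+1}.$$
The claim follows from $T\le2^{3q}$ and $M=O_a(\ln q)$. ∎

### C. Adversary's Strategy

**Proposition 6.** *For every design, the adversary can force $|x(t)|\to\infty$.*

*Proof.* All inputs lie in $[-1-\delta,\delta]$. Therefore a run that leaves
$$I=[-\delta,\,1-\gamma+\delta]\supseteq\Big[-\frac{\delta}{a-1},\,\frac{1+\delta}{a-1}\Big]$$
satisfies $|x(t)|\to\infty$. Inputs with different values of $b$ differ by at least $1-2\delta>|I|$. So all inputs that send a given state $x$ into $I$ have the same value of $b$. Denote it by $b(x)$, and set $b(x)=0$ if there is no such input.

The number of members of $\mathcal J$ contained in $V$ is $3q$ if $w=1$, and $3q(m-1)/2$ if $w=2$. Some class $U^*$ therefore contains at most $3q/2$ inputs $u_{0,J}$ with $J\subseteq V$. Choosing one station from each such $J$ gives a set $E_e$ for which
$$u_{0,J}\in U^*,\ J\subseteq V\quad\Longrightarrow\quad J\cap E_e\ne\emptyset.\tag{6}$$

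The adversary maintains a configuration $z_t$, starting from $z_0=x(0)$. It applies every legal edit to this configuration and records the illegal edits separately. It plays as follows.

1. As long as no illegal edit has occurred, it names $U^*$.
2. Afterwards, let $k(t)$ be the least position of an illegal edit made before time $t$. Since $M>2D$, at most one station points within distance $D$ of $k(t)$. At most $m-1$ inputs $u_{b(x(t)),J}$ use that station. The adversary names a class containing none of them.

Suppose that a run consistent with this strategy stays in $I$. Then $b_t=b(x(t))$ for all $t$. Hence, in the second phase, no edit at time $t$ lies within distance $D$ of $k(t)$.

Each position is edited at most $N$ times, once by each station. So $z_t$ converges blockwise to a configuration $z_\infty$, and letting $t\to\infty$ in (5) yields
$$z_\infty+\sum_{\text{illegal }(k,\sigma)}\sigma\Delta a^{-k}=\sum_{t\ge0}b_ta^{-t-1}\in K,\tag{7}$$
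where edits are counted with multiplicity.

Suppose first that there is no illegal edit. By uniqueness of digits, $b_t$ is digit $t+1$ of $z_\infty$. A configuration has digit $0$ at every index congruent to $1$ modulo $R$, so $b_{t_e}=0$. The edits at time $t_e$ are legal, so their positions are live blocks. This means that $J_{t_e}\subseteq V\setminus E_e$. Since the input belongs to $U^*$, we contradict (6).

Otherwise, let $k$ be the least position of an illegal edit in the whole run. Let $(k,\sigma)$ be the first illegal edit there, made at time $t$. Every other illegal edit has position greater than $k+D$:

- Earlier ones have positions at least $k(t)>k$, and the strategy forces $k(t)>k+D$.
- A simultaneous one has position at least $k+M$.
- At every later time $t'$ we have $k(t')=k$, so no edit lies within distance $D$ of $k$.

These other edits contribute to (7) an amount of absolute value at most
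$$N\sum_{i>D}a^{-k-i}\le Na^{-D}a^{-k}<\frac\eta2a^{-k}.$$
Position $k$ is never edited after time $t$, so $(k,\sigma)$ is also illegal for $z_\infty$. Thus (7) contradicts Proposition 4. ∎

### D. Proof of Theorem 2

For $a>2$, take the largest multiple $q$ of $8m$ with $Cq\ln q\le\ln s$. For large $s$, we have $q\ge\ln s/(2C\ln\ln s)$. Propositions 5 and 6 give the result with $\kappa(a)=1/(1536C)$.

For $a=-c<-2$, carry out the construction with drift $c$, and call its state $\xi(t)$. Use the inputs $-(u_{b,J}+\frac12)$ and the change of variables
$$x(t)=(-1)^t\Big(\xi(t)-\frac1{2(c-1)}\Big).$$
Applying $-(u_{b,J}+\frac12)$ to $x$ amounts to applying $u_{b,J}$ to $\xi$ at even times, and $-1-u_{b,J}$ at odd times. Thus, at odd times, $b$ is replaced by $1-b$ and the signs of the edits are reversed.

Since $M$ is even, each track is visited only at even times or only at odd times. On tracks of the latter kind, the two block parities exchange roles. The proof of Proposition 5 is symmetric in these parities, and its count is unchanged because $W$ is even. All test times are even, and at any time at most $m-1$ inputs use a given station with a given effective value of $b$. So the proof of Proposition 6 also applies.

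Finally, if $a$ is an integer, then the inputs are rational. So is the initial state, since the initial configuration has eventually periodic digits. Multiplying by a common denominator makes all inputs and reachable states integers. ∎

**Remark 1.** By Theorems 1 and 2, a minimal degree depending only on $a$ and $m$ guarantees a solution of the BPCP if and only if $|a|\le2$. The negative statement extends to $x(t+1)=Ax(t)+u(t)$ on $\mathbb R^n$ whenever $A$ has a real eigenvalue of modulus greater than $2$: place the construction along an eigenvector.

## VI. Driftless System on an Interval

For $a=1$, the proof of Theorem 1 shows that degree $m$ suffices when the interval is doubled. We now determine the cost of a smaller margin. The upper bound uses the standard device of discarding bad colors, as for domatic partitions [2]. The lower bound packs several counters into one integer, as in reductions to subset sum.

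**Theorem 3.** *Let $a=1$, and write $S_\varepsilon=[-\varepsilon L,(1+\varepsilon)L]$.*

*(i) Let $0<\varepsilon\le1/2$. If a finite set $\hat S\subset[0,L]$ contains $x(0)$ and $\operatorname{mindeg}(G_{\hat S})\ge2m\ln(4/\varepsilon)$, then the FPCP has a solution for $S_\varepsilon$.*

*(ii) For all sufficiently small $\varepsilon>0$ and all $m\ge2$, there are an integer $L$, a finite set $\mathcal U\subset\mathbb Z$, and a set $\hat S\subseteq\{0,\ldots,L\}$ containing $x(0)=0$, with*
$$\operatorname{mindeg}(G_{\hat S})\ge\big(\tfrac12-o(1)\big)\lfloor m/2\rfloor\log_2(1/\varepsilon),$$
*such that the FPCP has no solution for $S_\varepsilon$. Here $o(1)\to0$ as $\varepsilon\to0$, uniformly in $m$.*

*Proof.* (i) Cover $[0,L]$ by at most $1/\varepsilon$ intervals of length $2\varepsilon L$. Let $X$ contain the least and greatest points of $\hat S$ in each interval that meets $\hat S$. Then $|X|\le2/\varepsilon$, and every point within $\varepsilon L$ of $\hat S$ is within $\varepsilon L$ of $X$.

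Color the inputs independently and uniformly with $2m$ colors. A given color misses some $\Gamma(x)$, $x\in X$, with probability at most $(2/\varepsilon)e^{-\operatorname{mindeg}(G_{\hat S})/(2m)}\le1/2$. In some coloring, therefore, at least $m$ colors meet all these sets. Merge the colors into $m$ classes, each containing such a color.

At a state $x+e$ with $x\in X$ and $|e|\le\varepsilon L$, use an input $u\in\Gamma(x)$ from the named class. The next state $(x+u)+e$ is again within $\varepsilon L$ of $\hat S$.

(ii) For an integer $k\ge1$, let
$$n=2k,\qquad P=n2^n,\qquad H=2nP,\qquad z=nH+(k+1)P+2^n-1.$$
For $0\le j<n$, call $H+2^j$ a *free weight* and $H+P+2^j$ a *test weight*.

We claim that every representation of $z$ as a sum of weights uses $k+1$ distinct test weights. Since $z<(n+1)H$, it has at most $n$ terms. Any $n-1$ weights sum to less than $nH$, so it has exactly $n$ terms. Their summands $2^j$ total less than $P$. Hence exactly $k+1$ terms are test weights, and the $n$ powers of two sum to $2^n-1$. This number has $n$ binary ones, so the powers are distinct, proving the claim.

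Put $r=\lfloor m/2\rfloor$, $d=kr$, $E=(n+1)d$, and $L=(4z+1)E$. There are three kinds of inputs:

- *test inputs* $4Ev+o$, where $v$ is a test weight and $o\in[r]$;
- *free inputs* $4Ev+o$, where $v$ is a free weight and $o\in[d]$;
- *return inputs* $-4Ez+o$, where $o$ is an integer with $|o|\le E$.

Starting from any point of $\{0,\ldots,d-1\}$, apply $k+1$ test inputs and then $k-1$ free inputs, using every $j$ once. Let $\hat S$ consist of all states that occur in such sequences, including their starting points.

At least $kr=d$ choices are available at each test step, and at least $d$ at each free step. The final state is $4Ez+e$ with $0\le e\le E$, and return inputs lead from it to every point of $\{0,\ldots,d-1\}$. Thus $\hat S\subseteq\{0,\ldots,L\}$ and $\operatorname{mindeg}(G_{\hat S})\ge d$.

In any design, some class contains at most $nr/m\le k$ test inputs. Let the adversary always name this class, and suppose that the run stays in $[-E,L+E]$. Test and free inputs are positive, so a return input is eventually used. Just before the first one, at time $t$, the state is $4Ez'+e$, where $z'$ is a sum of $t$ weights and $0\le e\le td$.

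The upper safety constraint gives $4Ez'\le4Ez+2E$, so $z'\le z$. Consequently $t\le n$ and $e\le E$. The lower constraint, after the return, gives $4E(z-z')\le3E$. Hence $z'=z$, contradicting the claim.

The FPCP therefore has no solution for $S_\varepsilon$ when $\varepsilon\le1/(4z+1)$. Since $z=\Theta(k^34^k)$, the largest permitted $k$ is $(\frac12-o(1))\log_2(1/\varepsilon)$. ∎

**Remark 2.** In this construction $L=O(mk^54^k)$. Hence, for $k\ge\log_2m$, its degree is at least a constant multiple of $m\ln(m(L+1))$. The sufficient condition of [1] thus has the right order in its original model even when the state is a single integer and the safe set is an interval.

## VII. Conclusion and Future Work

For scalar systems with a prescribed initial state, enlarging the safe set removes the number of states from the degree condition exactly when $|a|\le2$. For $|a|>2$ and large $s$, the degree that guarantees a bounded design lies between $\kappa(a)\,m\ln s/\ln\ln s$ and $\lceil m\ln(ms)\rceil$.

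We have not closed this gap. The factor $\ln\ln s$ comes from spacing the stations so that many small edits cannot repair a larger one. Theorem 2 also depends on its initial state, and we do not know whether it remains true when the designer may choose that state. Finally, it would be interesting to identify the matrices, in dimension two and higher, for which a degree bound independent of the number of states suffices.
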